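\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{center}
{\bf\Large Confidence Intervals from One Set of Statistics\\ under Arbitrary Unknown Gaussian Dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
The sample variance of one set of standardized normal statistics reveals their correlation when they are exchangeable. This paper shows that inference of this kind needs no correlation model at all. If $X_1,\dots,X_n$ are jointly normal with mean $\theta$, variance 1, and sample variance $V$, then $\bar X\pm\sqrt{(1+1/\alpha)|1-V|}$ covers $\theta$ with probability at least $1-\alpha$, for every $n$ and every correlation matrix. We determine, up to constants, the shortest length that an interval with this guarantee can have at each correlation matrix. Under independence it is $n^{-1/4}$. We then prove that this slow rate is exceptional. For a smooth parametric marginal law and a completely unknown Gaussian copula, valid confidence sets can attain the usual rate $n^{-1/2}$ under independence, locally in the parameter, if and only if the scores span neither the first nor the second Hermite polynomial. For location families the result is global, and the normal law is the only exception.\\
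\textit{key words}: Combination tests, Unknown correlation, Gaussian copula, Honest confidence intervals, Self-normalization.
\end{abstract}

\section{Introduction}\label{section:intro}

Combining many test statistics is a routine task, and their correlation is often the least understood part of it. Averaging them, as in \citet{obrien84}, requires the variance of the average. When only the marginal variances are known, one can assume the worst case \citep{cocci21}, but the resulting interval does not shrink as statistics are added. Inverting Bonferroni's correction is also always valid, but for $n$ independent normal statistics the interval shrinks only like $(\ln n)^{-1/2}$. Recent guarantees for sums under general Gaussian correlation \citep{jin26} need the sum of the correlations to be known or estimated separately. Dependence-robust methods such as \citet{ibragimov10} and \citet{leung22} assume nearly independent groups or weak dependence.

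In this paper, we construct confidence sets that are valid in finite samples under \emph{every} correlation matrix and that shrink at optimal polynomial rates. The data are a single vector of $n$ statistics. There is no replication, ordering, or grouping, and all $n(n-1)/2$ correlations are unknown.

Our starting point is \citet{hiltunen26}, who sharpen Bonferroni's correction for exchangeable normal statistics by estimating the common correlation with one minus the sample variance. \citet{hartung99} used that estimator to standardize an average, and \citet{schmelling95} used a similar device for physical measurements. \citet{demetrescu06} gave an asymptotic justification for some unequal correlations. The closest work to ours is \citet{follmann12}, who found that the plug-in test misbehaves when the correlation is small, and who obtained exact error control within the exchangeable model. To our knowledge, no procedure of this type was known to be valid for all correlation matrices.

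It is known that correlation distorts the histogram of the statistics, and that the distortion has a Hermite expansion governed by the moments of the correlations \citep{efron10,azriel15}. We use a converse. The Hermite coefficients of the histogram are polynomials in Gaussian variables, and such polynomials are rarely much smaller than their root mean square \citep{carbery01}. The observed lack of fit of the marginal model therefore bounds the standard error, whatever the dependence is.

This principle gives a sharp picture. For a normal mean we obtain an explicit interval (Theorem \ref{thm1}), the optimal order of length at every correlation matrix (Theorem \ref{thm2}), and a version that is asymptotically as short as the known-correlation interval under exchangeability (Theorem \ref{thm3}). For general margins we find exactly when the parametric rate survives (Theorem \ref{thm4}). A small amount of correlation can imitate a change in the location of the normal scores, or a change in their scale, and these turn out to be the only local obstructions. Finally, correlation can never imitate a stochastic shift of fixed size (Theorem \ref{thm5}), which makes the result global for ordered families (Theorem \ref{thm6}).

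Section \ref{section:method} presents the method and the theorems, Section \ref{section:examples} gives numerical examples, and Section \ref{section:conclusion} concludes. Appendix \ref{app} contains the proofs, and Appendix \ref{app:table} tabulates interval lengths.

\section{Method}\label{section:method}

Let $X=(X_1,\dots,X_n)^\top\sim N(\theta\mathbf 1,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an unknown correlation matrix, possibly singular. Fix $\alpha\in(0,1)$. We call a confidence set $C$ \emph{honest} if
$$P_{\theta,\Sigma}(\theta\in C)\ge 1-\alpha\qquad\text{for every $\theta$ and every correlation matrix $\Sigma$.}$$
Rejecting when $0\notin C$ then tests the global null at level $\alpha$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $|C|$ for the length of an interval. Lengths will be expressed through
$$v=\frac1{n^2}\sum_{i,j}\rho_{ij},\qquad r=\Big(\frac1{n^2}\sum_{i,j}\rho_{ij}^2\Big)^{1/2},\qquad \tau=(v+r^2)^{1/2}.$$
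The sums include the diagonal. Thus $v=\Var(\bar X)\le r$, and $r\ge n^{-1/2}$ with equality under independence.

Let $V=n^{-1}\sum_i(X_i-\bar X)^2$. Then $E(1-V)=v$ for every $\Sigma$, although $1-V$ need not be consistent for $v$ and may be negative. The usual remedy is truncation. We take the absolute value instead, so that overdispersion also counts as evidence of dependence:
\begin{equation}\label{ABS}\tag{ABS}
\bar X\pm\sqrt{(1+1/\alpha)\,|1-V|}.
\end{equation}
Theorem \ref{thm1} establishes validity, in a form that covers every linear model.

\begin{theorem}\label{thm1}
Let $X\sim N(\mu,\Sigma)$ with $\tr\Sigma=n$, where $\mu$ lies in a known linear subspace of $\mathbb R^n$. Let $\widehat\mu$ be the orthogonal projection of $X$ on that subspace, and let $\mathrm{RSS}=|X-\widehat\mu|^2$. Then
$$P\left(|\widehat\mu-\mu|^2>(1+1/\alpha)\,|n-\mathrm{RSS}|\right)\le\alpha .$$
In particular, \ref{ABS} is honest. Its expected length is at most $3\sqrt{(1+1/\alpha)\,r}$.
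\end{theorem}

For example, consider estimates of a common effect with known but unequal variances. Dividing each by its standard deviation shows that the fixed-effect meta-analysis interval is valid under any correlation once its normal quantile is replaced by $\sqrt{(1+1/\alpha)|n-Q|}$, where $Q$ is Cochran's heterogeneity statistic.

Under independence, \ref{ABS} has length of order $n^{-1/4}$, a rate familiar from honest confidence balls in nonparametric regression \citep{li89}. Theorem \ref{thm2} shows that it cannot be improved, and identifies the best order at every other $\Sigma$. For real weights with $\sum_iw_i=1$, put $\bar X_w=\sum_iw_iX_i$ and $V_w=\sum_iw_i(X_i-\bar X_w)^2$. Define
$$\ell(\Sigma)^2=\inf_w\left\{\Var_\Sigma(\bar X_w)+\sqrt{\Var_\Sigma(V_w)/2}\right\}.$$

\begin{theorem}\label{thm2}
There is a constant $K_\alpha$, depending only on $\alpha$, such that for every $n$ and every correlation matrix $\Sigma$,
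$$(1-\alpha)^{3/2}\,\ell(\Sigma)\le\inf_{C}\,\sup_\theta E_{\theta,\Sigma}|C|\le K_\alpha\,\ell(\Sigma),$$
where the infimum is over all honest intervals. If the rows of $\Sigma$ have equal Euclidean norms, then $r\le\ell(\Sigma)^2\le2r$.
\end{theorem}

Equal row norms hold for independent, exchangeable, and circularly stationary statistics, and for balanced exchangeable clusters. At all such matrices simultaneously, \ref{ABS} is within a constant factor of the best honest interval tailored to the true matrix.

Under exchangeability, even the constant factor can be removed. The sample skewness and kurtosis can certify that $1-V$ is accurate. Let $\kappa_3=n^{-1}\sum_i(X_i-\bar X)^3$ and $\kappa_4=n^{-1}\sum_i(X_i-\bar X)^4-3V^2$.

\begin{theorem}\label{thm3}
There is an absolute constant $K$ such that, for $0<\gamma<\alpha$, the interval
$$\bar X\pm\bar\Phi^{-1}\Big(\frac{\alpha-\gamma}2\Big)\left\{1-V+K\gamma^{-5/2}\sqrt{|\kappa_3|+|\kappa_4|}\right\}_+^{1/2}$$
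is honest. Take $\gamma=\alpha/\ln(n+2)$, and suppose that the statistics are exchangeable with correlation $\rho_n$, where $\rho_nn^{1/4}/(\ln n)^{5/2}\to\infty$. Then the ratio of the length to the known-correlation length $2\bar\Phi^{-1}(\alpha/2)\sqrt v$ converges to 1 in probability.
\end{theorem}

We now allow general margins. Let $\Theta\subset\mathbb R^d$ be open, and suppose that we observe
$$Y_i=F_\theta^{-1}(\Phi(Z_i)),\qquad Z\sim N(0,\Sigma),\qquad\theta\in\Theta.$$
Each $Y_i$ has distribution function $F_\theta$, and the copula is an arbitrary Gaussian one. Honesty is defined as before. The normal scores at a candidate value $t$ are $z_t(Y_i)$, where $z_t=\Phi^{-1}\circ F_t$. They equal $T(Z_i;\theta,t)$, where $T(z;\theta,t)=z_t(F_\theta^{-1}(\Phi(z)))$. We impose smoothness conditions on the margins only.

\begin{assumption}\label{assumption}
(i) The $F_\theta$ have densities $f_\theta$ that are positive and continuous on a common open interval and zero elsewhere. The map $\theta\mapsto\sqrt{f_\theta}$ is twice continuously differentiable in $L^2$, with nonsingular Fisher information.

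(ii) $T(z;\theta,t)$ is twice continuously differentiable in $(\theta,t)$. For each $q<\infty$, every point of $\Theta$ has a neighborhood $U$ such that $T$ and these derivatives are bounded on $U\times U$ by a function of $z$ in $L^q(\phi)$.
\end{assumption}

Let $S_\theta(z)$ be the score vector $2\nabla_\theta\sqrt{f_\theta}/\sqrt{f_\theta}$, evaluated at $F_\theta^{-1}(\Phi(z))$. Let $H_1(z)=z$, $H_2(z)=z^2-1,\dots$ be the Hermite polynomials. We call $\theta$ \emph{exceptional} if $H_1$ or $H_2$ is a linear combination of the components of $S_\theta$.

For a polynomial $p$, write $\bar p(t)=n^{-1}\sum_ip(z_t(Y_i))$. Our procedure retains $t$ when
\begin{equation}\label{LOF}\tag{LOF}
|\bar\psi(t)|\le M\,|\bar A_t(t)|.
\end{equation}
Here $\psi$ is a vector of polynomials that approximates the score, and $M$ is a constant. The polynomial $A_t$ is orthogonal to $S_t$, but not to $H_1$ or $H_2$. The right side is thus a lack-of-fit statistic that responds to dependence but, to first order, not to an error in $t$.

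\begin{theorem}\label{thm4}
Suppose that Assumption \ref{assumption} holds.

(a) There are honest confidence sets $C_n$ with the following property. Every nonexceptional $\theta_0$ has a neighborhood $U$ and a constant $K$ such that
$$E_{\theta,\Sigma}\diam(C_n\cap U)\le K\tau\qquad\text{for all $n$, all $\theta\in U$, and all $\Sigma$.}$$

(b) Let $\theta_0$ be exceptional, let $\alpha<1/2$, and let $C_n$ be any honest confidence sets. For every $\gamma>0$ there are $c>0$ and $\theta_n\to\theta_0$ such that, for every neighborhood $U$ of $\theta_0$,
$$\liminf_{n\to\infty}P_{\theta_n,I_n}\left(\diam(C_n\cap U)\ge cn^{-1/4}\right)\ge1-2\alpha-\gamma.$$
\end{theorem}

Under independence $\tau=\sqrt{2/n}$, so the parametric rate is locally attainable exactly at the nonexceptional points. More generally, nonnegative correlations give $\tau\le\sqrt{2v}$, the order of the true standard error of $\bar Z$. The order $\tau$ cannot be improved in general even if $\Sigma$ is known: $N$ independent observations, each repeated equally often, have $\tau=\sqrt{2/N}$.

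The neighborhood $U$ does not shrink with $n$, but part (a) says nothing about distant values of $t$. These are handled by the next result, which is of separate interest. It makes precise an observation of \citet{sun18}, that correlation can inflate the shoulders of a histogram without inflating its extreme tails.

\begin{theorem}\label{thm5}
For all $\alpha,\eta\in(0,1)$ there is $\epsilon>0$ such that, for every $n$ and every correlation matrix $\Sigma$, the empirical distribution function $G$ of $Z\sim N(0,\Sigma)$ satisfies
$$P\Big(\sup_x|G-\Phi|\ge\eta\ \text{ and }\ \min\big\{\sup_x(G-\Phi),\ \sup_x(\Phi-G)\big\}\le\epsilon\Big)\le\alpha.$$
\end{theorem}

In words, if correlation moves $G$ visibly away from $\Phi$, then it makes $G$ cross $\Phi$. A wrong parameter value in a stochastically ordered family moves $G$ to one side only, and so it can be told apart from correlation.

\begin{theorem}\label{thm6}
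Suppose that Assumption \ref{assumption} holds.

(a) Let $\Theta$ be an interval, and let $F_\theta(y)$ be strictly decreasing in $\theta$ for each $y$ in the common open support. There are honest intervals $C_n$ such that $|C_n|=O_P(\tau)$ along every sequence $(\theta_n,\Sigma_n)$ for which $\tau\to0$ and $\theta_n$ converges to a nonexceptional point.

(b) A location family, or a location-scale family, has an exceptional point if and only if it is normal.
\end{theorem}

Consequently, in a smooth location family, the optimal length of an honest interval under independence is of order $n^{-1/4}$ if the errors are normal, and of order $n^{-1/2}$ otherwise.

\section{Numerical Examples}\label{section:examples}

The numbers in this section come from closed-form expressions, not from simulation.

The first example concerns the form of \ref{ABS}. Let $X_i=\theta+\xi_iZ_0$, where $Z_0\sim N(0,1)$ and the $\xi_i$ are fixed signs with average $m\in(0,1)$. Then $\bar X-\theta=mZ_0$ and $V=(1-m^2)Z_0^2$. An interval based on the exchangeable model reads $V>1$ as absence of correlation and shrinks to $\bar X$. Any interval that does so has limiting error rate at least $P(Z_0^2>1/(1-m^2))$, which is about $0.32$ for small $m$. When $c^2(1-m^2)>m^2$, the error rate of $\bar X\pm c\sqrt{|1-V|}$ is
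$$P\left(\frac1{1-m^2+m^2/c^2}<Z_0^2<\frac1{1-m^2-m^2/c^2}\right).$$
For $n=14$ and $m=6/7$, this equals $0.139$ at $c=1.96$, $0.052$ at $c=3.5$, and $0.031$ at $c=\sqrt{21}\approx4.58$. The last value is our multiplier for $\alpha=0.05$, so it cannot be lowered as far as $3.5$.

The second example concerns length. Under independence, the normal approximation to $V$ gives \ref{ABS} a median half-length of about $4.5n^{-1/4}$ at $\alpha=0.05$. This is $0.80$ for $n=10^3$ and $0.45$ for $n=10^4$, against $1.96$ for the worst-case interval. For small $n$ or strong correlation, the worst-case interval can be shorter.

The last examples concern Assumption \ref{assumption}. In a location family, $T(z;\theta,t)=u(u^{-1}(z)+\theta-t)$ with $u=\Phi^{-1}\circ F$, and
$$u'=f/\phi(u),\qquad u''=u'f'/f+u\,(u')^2.$$
Suppose that $f$ is positive and twice continuously differentiable, with $f'/f$ and $f''/f$ bounded. Then $f\le K\min(F,1-F)$, so $u'$ is bounded and the assumption holds. This covers the logistic law and every Student law. It also holds for exponential observations with unknown scale: on the logarithmic scale, $u'=O(1+|u|)$ and $f'/f=O(1+u^2)$. Applied to $-\ln p_i$, this is the model for $p$-values under which Fisher's combination is optimal. Thus Fisher's model keeps the rate $n^{-1/2}$ under an unknown Gaussian copula, while the normal shift model behind Stouffer's combination does not.

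\section{Conclusion}\label{section:conclusion}

One set of statistics with a known marginal model carries enough information about its own Gaussian dependence to support valid and rate-optimal inference. Exchangeability is not needed. For a normal mean, the price under independence is a rate of $n^{-1/4}$. For other smooth location families, there is no loss in rate.

Several limitations remain. The guarantees rely on the marginal model and on the Gaussian copula. They are also unconditional, and \ref{ABS} is very short when $V$ happens to be near 1. Replacing $|1-V|$ by $\max(|1-V|,n^{-1/2})$ avoids this and preserves both honesty and the order of the length. Only Theorem \ref{thm1} has constants small enough for direct use, and those in Theorems \ref{thm5} and \ref{thm6} are extremely conservative. We have not determined when the neighborhood $U$ can be removed for $d>1$, nor the exact rate at a general exceptional point.

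\appendix
\section{Proofs}\label{app}

Throughout, $W$ is a standard normal vector, $\|\cdot\|_2$ is the $L^2$ norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c$ and $K$ may change from line to line, and never depend on $n$ or $\Sigma$. Expectations of diameters are outer expectations where necessary. Besides Mehler's formula, we use three published results.
\begin{itemize}
\item If $q$ is convex, then $y\mapsto\Phi^{-1}(P(q(W)\le y))$ is concave where it is finite. This is the inequality of \citet{ehrhard83}, applied to the sublevel sets of $q$.
\item There is an absolute constant $K_0$ such that every polynomial $p$ of degree at most $k$ satisfies, for all $\epsilon>0$,
\begin{equation}\label{CW}
P\big(|p(W)|<\epsilon\|p(W)\|_2\big)\le K_0k\epsilon^{1/k}
\end{equation}
\citep[Theorem 8]{carbery01}.
\item If a continuous function $\Gamma(w,D)$ is convex in $w$ on a convex set and concave in $D$ on a compact convex set, then $\max_D\inf_w\Gamma=\inf_w\max_D\Gamma$ \citep{sion58}.
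\end{itemize}

\begin{lemma}\label{lemma1}
Let $Q=\sum_{k=1}^m\lambda_k(W_k^2-1)$ with all $\lambda_k>0$. For $y,h>0$ and $1\le j\le m$,
$$P(y\le Q\le y+h)\le\frac h{2y},\qquad E\big[W_j^2I(y\le Q\le y+h)\big]\le\frac h{2y}.$$
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma1}]
Weighting a $\chi^2_1$ variable by its value gives a $\chi^2_3$ variable. Hence the expectation equals $P(y\le Q^*\le y+h)$, where $Q^*$ is $Q$ with $W_j^2$ replaced by an independent $\xi\sim\chi^2_3$. Let $R$ be $Q$ or $Q^*$. Its density $f$ is positive and continuous on $(-\sum_k\lambda_k,\infty)$, and it suffices to prove $yf(y)\le1/2$ for all $y>0$.

The function $g(y)=\Phi^{-1}(P(R\le y))$ is concave by Ehrhard's inequality, and $g(R)\sim N(0,1)$. In the manner of \citet{kwapien94}, we obtain $0=Eg(R)\le g(y)+g'(y)(ER-y)$. With $z=g(y)$, this reads
\begin{equation}\label{tangent}
yf(y)\le z\phi(z)+f(y)\,ER.
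\end{equation}
For $R=Q$ we have $ER=0$, so $yf(y)\le\phi(1)<1/2$.

For $R=Q^*$ we have $ER=2\lambda_j$. The density of $\xi$ is $f_3(s)=\sqrt s\,\phi(\sqrt s)$ for $s>0$ and zero otherwise. It satisfies $2f_3\le2\phi(1)<1/2$. For $s>0$ we also have $-2f_3'(s)=(1-1/s)f_3(s)\le f_3(s)$, so $2f_3(s)\le P(\xi>s)$ for all real $s$. Conditioning on the other summands of $Q^*$ gives
$$2\lambda_jf(y)\le\min\{1/2,\,P(Q^*>y)\}=\min\{1/2,\,\bar\Phi(z)\}.$$
If $z\le0$, then \eqref{tangent} is at most $1/2$. If $z>0$, it is at most $z\phi(z)+\bar\Phi(z)$, which equals $1/2$ at zero and has derivative $-z^2\phi(z)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $X-\mu=\Sigma^{1/2}W$. Then $\mathrm{RSS}=W^\top AW$ and $|\widehat\mu-\mu|^2=W^\top BW$, where $A,B$ are positive semidefinite and $\tr A+\tr B=n$. If $B=0$ there is nothing to prove. Otherwise, divide both matrices by $\tr B$, so that $\tr B=1$, and put
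$$x=1+\tr A,\qquad R=\frac{x-W^\top AW}{W^\top BW},\qquad\epsilon=\frac\alpha{1+\alpha}.$$
We must show that $P(|R|<\epsilon)\le\alpha$.

For $|t|<1$ and $h>0$, consider the event
$$\Omega_{t,h}=\{x\le W^\top(A+tB)W\le x+h\}=\{R\le t\le R+h/(W^\top BW)\}.$$
Work in an orthonormal eigenbasis of $A+tB$, with eigenvalues $\lambda_k$, and let $\mathcal P=\{k:\lambda_k>0\}$. In this basis,
$$\sum_{k\in\mathcal P}\lambda_k=\sum_{k\in\mathcal P}(A_{kk}+tB_{kk})\le\tr A+|t|.$$
Given $(W_k)_{k\notin\mathcal P}$, the event $\Omega_{t,h}$ is $\{y\le Q\le y+h\}$, where
$$Q=\sum_{k\in\mathcal P}\lambda_k(W_k^2-1),\qquad y=x-\sum_{k\in\mathcal P}\lambda_k+\sum_{k\notin\mathcal P}|\lambda_k|W_k^2\ge1-|t|.$$
The event is empty if $\mathcal P$ is. Otherwise, apply the second bound of Lemma \ref{lemma1} for $j\in\mathcal P$ and the first for $j\notin\mathcal P$. In both cases $E[W_j^2I(\Omega_{t,h})]\le h/\{2(1-|t|)\}$. The event is unchanged by reversing the sign of any $W_j$, so cross terms vanish. Since the $B_{jj}$ are nonnegative and sum to 1,
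$$E\big[W^\top BW\,I(\Omega_{t,h})\big]=\sum_jB_{jj}E\big[W_j^2I(\Omega_{t,h})\big]\le\frac h{2(1-|t|)}.$$
On $\{|R|<\epsilon\}$, the quantity $h^{-1}\int_{-\epsilon}^\epsilon W^\top BW\,I(\Omega_{t,h})\,dt$ equals 1 for all small $h$. Fatou's lemma and Fubini's theorem therefore give
$$P(|R|<\epsilon)\le\int_{-\epsilon}^{\epsilon}\frac{dt}{2(1-|t|)}=\ln(1+\alpha)\le\alpha.$$

For the subspace spanned by $\mathbf 1$, we have $|\widehat\mu-\mu|^2=n(\bar X-\theta)^2$ and $\mathrm{RSS}=nV$, so \ref{ABS} is honest. With the centering projection $\Pi$, we have $\Var(V)=2\|\Pi\Sigma\Pi\|_F^2/n^2\le2r^2$. Thus $E(1-V)^2\le v^2+2r^2\le3r^2$, and $E\sqrt{|1-V|}\le3^{1/4}\sqrt r$. The length bound follows from $2\cdot3^{1/4}<3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $X_i=\theta+u_i^\top W$ with unit vectors $u_i\in\mathbb R^n$, and put
$$m_w=\sum_iw_iu_i,\qquad M_w=\sum_iw_iu_iu_i^\top-m_wm_w^\top.$$
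Then $V_w=W^\top M_wW$, so $E(1-V_w)=|m_w|^2=\Var(\bar X_w)$ and $\Var(V_w)=2\|M_w\|_F^2$. Hence $\ell(\Sigma)^2=\inf_w(|m_w|^2+\|M_w\|_F)$.

\emph{Upper bound.} Fix $w$. Under every correlation matrix, $\|1-V_w\|_2\ge\Var(\bar X_w)$. By \eqref{CW} and Chebyshev's inequality, each used with error probability $\alpha/2$, the interval $\bar X_w\pm K\sqrt{|1-V_w|}$ is honest for some $K$ depending only on $\alpha$. Its expected length at $\Sigma$ is at most $2K(|m_w|^2+\sqrt2\|M_w\|_F)^{1/2}$. Now take the infimum over $w$.

\emph{Lower bound.} We find a least favorable correlation matrix by duality, in the spirit of \citet{donoho94}. Assume $\ell(\Sigma)>0$, and let $\epsilon=(1-\alpha)/2$. For symmetric $D$ with $\|D\|_F\le1$, put $\tilde u_i=(I_n-D)^{1/2}u_i$ and
\begin{equation}\label{Gamma}
\Gamma(w,D)=|m_w|^2+\tr(DM_w)=1-\sum_iw_i|\tilde u_i|^2+\Big|\sum_iw_i\tilde u_i\Big|^2.
\end{equation}
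This is affine in $D$ and convex in $w$. By the minimax theorem, some $D$ with $\|D\|_F\le\epsilon$ satisfies
$$\delta:=\inf_w\Gamma(w,D)=\inf_w\big(|m_w|^2+\epsilon\|M_w\|_F\big)\ge\epsilon\,\ell(\Sigma)^2.$$
A convex quadratic that is bounded below on a hyperplane attains its minimum there. Let $w$ minimize $\Gamma(\cdot,D)$, and let $\tilde m=\sum_iw_i\tilde u_i$. The first-order condition says that $|\tilde u_i|^2-2\tilde u_i^\top\tilde m$ does not depend on $i$. Neither, then, does $|\tilde u_i-\tilde m|^2$, and averaging with the weights $w_i$ shows that it equals $1-\delta$. Therefore, with an independent $W_0\sim N(0,1)$, the variables
$$X_i^*=\theta+\sqrt\delta\,W_0+(\tilde u_i-\tilde m)^\top W$$
have mean $\theta$ and variance 1. An honest interval must be valid for $X^*$.

Give $\theta$ an independent $N(0,\sigma^2)$ prior. We have $X_i^*=\theta^*+u_i^\top W^*$, where $\theta^*=\theta+\sqrt\delta W_0-\tilde m^\top W$ and $W^*=(I_n-D)^{1/2}W$. Conditioning on $(W_0,W)$ shows that the total variation distance between $(\theta^*,W^*)$ and $(\theta,W^*)$ tends to zero as $\sigma\to\infty$. The eigenvalues $d_k$ of $D$ lie in $[-1/2,1/2]$, so the Kullback--Leibler divergence of $W^*$ from $W$ is $\frac12\sum_k\{-d_k-\ln(1-d_k)\}\le\epsilon^2/2$. By Pinsker's inequality, the marginal laws of $X^*$ and $X$ are within $\epsilon/2+o(1)$ in total variation.

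The pair $(\theta+\sqrt\delta W_0,W)$ determines $X^*$. Given this pair, $\theta$ is normal with a variance $\delta_\sigma$ that tends to $\delta$. Hence every honest $C$ satisfies
$$1-\alpha\le P(\theta\in C(X^*))\le E\min\Big\{1,\frac{|C(X^*)|}{\sqrt{2\pi\delta_\sigma}}\Big\}\le\frac{\sup_\theta E_{\theta,\Sigma}|C|}{\sqrt{2\pi\delta_\sigma}}+\frac\epsilon2+o(1).$$
Letting $\sigma\to\infty$ gives $\sup_\theta E_{\theta,\Sigma}|C|\ge\frac34\sqrt\pi\,(1-\alpha)^{3/2}\ell(\Sigma)$, and $\frac34\sqrt\pi>1$.

\emph{Equal row norms.} Let $D=(nr)^{-1}\sum_iu_iu_i^\top$. Then $\|D\|_F=1$ and $u_i^\top Du_i=r$ for all $i$. By \eqref{Gamma}, $|m_w|^2+\|M_w\|_F\ge\Gamma(w,D)\ge r$ for every $w$. Equal weights give $\ell(\Sigma)^2\le v+\sqrt{\Var(V)/2}\le2r$.
\end{proof}

\begin{lemma}\label{lemma2}
For every correlation matrix, $E[\kappa_4+2\kappa_3(\bar X-\theta)]=-3\Var(V)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma2}]
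Let $c_i=\Cov(X_i-\bar X,\bar X)$ and $s=n^{-1}\sum_ic_i^2$, and note that $\sum_ic_i=0$. Since $\Var(X_i)=1$, the residual $X_i-\bar X$ has variance $\sigma_i^2=1-v-2c_i$. The Gaussian moment formulas give
$$E\kappa_4=\frac3n\sum_i\sigma_i^4-3(1-v)^2-3\Var(V)=12s-3\Var(V),$$
and $E[\kappa_3(\bar X-\theta)]=3n^{-1}\sum_i\sigma_i^2c_i=-6s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Lemma \ref{lemma2}, the Cauchy--Schwarz inequality, and $v\le1$ give $\Var(V)\le\|\kappa_3\|_2+\|\kappa_4\|_2$. By \eqref{CW} and Chebyshev's inequality, each of
$$|\kappa_3|\ge c\gamma^4\|\kappa_3\|_2,\qquad|\kappa_4|\ge c\gamma^4\|\kappa_4\|_2,\qquad V-EV\le\sqrt{3\Var(V)/\gamma}$$
fails with probability at most $\gamma/3$, for an absolute constant $c$. When all three hold,
$$v=1-V+(V-EV)\le1-V+K\gamma^{-5/2}\sqrt{|\kappa_3|+|\kappa_4|}.$$
The interval then contains the known-correlation interval of level $1-\alpha+\gamma$, which proves honesty.

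Under exchangeability, the residuals are distributed as $\sqrt{1-\rho_n}$ times those of an independent standard normal sample. So $\kappa_3$, $\kappa_4$, and $1-V-v$ are all $O_P(n^{-1/2})$. The expression in braces is $v+O_P(n^{-1/4}(\ln n)^{5/2})$, which is $v(1+o_P(1))$ because $v\ge\rho_n$. Since $\gamma\to0$, the quantile converges as well.
\end{proof}

\begin{lemma}\label{lemma3}
Let $Z\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$, and let $p=\sum_{k\ge0}p_kH_k/\sqrt{k!}\in L^2(\phi)$. Then $|\Cov(p(Z_i),p(Z_j))|\le|\rho_{ij}|\Var p(Z_1)$, and
$$\min(p_1^2,p_2^2)\,\tau^2\le\Var\Big(\frac1n\sum_ip(Z_i)\Big)\le\tau^2\Var p(Z_1).$$
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma3}]
By Mehler's formula, the covariance is $\sum_{k\ge1}p_k^2\rho_{ij}^k$. The number $n^{-2}\sum_{i,j}\rho_{ij}^k$ is a variance, so it is nonnegative. It equals $v$ for $k=1$, equals $r^2$ for $k=2$, and is at most $r^2$ for $k>2$.
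\end{proof}

For $p\in L^2(\phi)$, write $b_p(t)=\int p\,S_t\,\phi\in\mathbb R^d$. Call $p$ centered if $\int p\,\phi=0$.

\begin{lemma}\label{lemma4}
Suppose that Assumption \ref{assumption} holds, and let $p$ be a centered polynomial. Every $\theta_0$ is the center of a ball $U$ on which $b_p$ is Lipschitz and the following holds. Under any $\theta\in U$ and any $\Sigma$, there is a random variable $\Delta\ge0$ with $E\Delta\le K\tau$ such that
$$|\bar p(t)-b_p(t)^\top(\theta-t)|\le K|\theta-t|^2+\Delta\qquad\text{for all }t\in U.$$
The constant $K$ does not depend on $\theta$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma4}]
Take $U$ of diameter at most 1, so small that $p(T(z;\theta,t))$ and its derivatives of order at most two are bounded on $U\times U$ by some $\Lambda\in L^2(\phi)$. Then
$$m(\theta,t)=Ep(T(Z_1;\theta,t))=\int p(z_t(y))f_\theta(y)\,dy$$
has bounded continuous derivatives of order at most two, and $m(t,t)=0$.

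Write $f_\theta-f_t=(\sqrt{f_\theta}-\sqrt{f_t})(\sqrt{f_\theta}+\sqrt{f_t})$, and let $\theta\to t$ along a coordinate. The difference quotient of the first factor converges in $L^2$. The function $p(z_t)(\sqrt{f_\theta}+\sqrt{f_t})$ is bounded in $L^2$ and converges locally in measure, hence weakly, to $2p(z_t)\sqrt{f_t}$. Therefore $\nabla_\theta m(t,t)=b_p(t)$. It follows that $b_p$ is Lipschitz, and that $\nabla_tm(\theta,\theta)=-b_p(\theta)$.

Let $\bar\Lambda=n^{-1}\sum_i\Lambda(Z_i)$. Taylor's theorem gives
$$|\bar p(t)-\bar p(\theta)-\nabla\bar p(\theta)^\top(t-\theta)|\le K\bar\Lambda|t-\theta|^2.$$
The claim follows with $\Delta=|\bar p(\theta)|+|\nabla\bar p(\theta)+b_p(\theta)|+K|\bar\Lambda-E\bar\Lambda|$. Each term is the norm of a centered average of a square-integrable function of the $Z_i$, so $E\Delta\le K\tau$ by Lemma \ref{lemma3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
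(a) Fix a nonexceptional point $\theta_*$. Polynomials are dense in $L^2(\phi)$ and the Fisher information is nonsingular. So there are centered polynomials $\psi=(\psi_1,\dots,\psi_d)^\top$ such that the matrix $B(t)$ with rows $b_{\psi_l}(t)^\top$ is invertible at $\theta_*$.

Neither $H_1$ nor $H_2$ lies in the span of 1 and the components of $S_{\theta_*}$. The orthogonal complement of that span is not a union of two proper subspaces, so it contains a function $a$ with $\int aH_1\phi\ne0$ and $\int aH_2\phi\ne0$. For a centered polynomial $A$, and $t$ near $\theta_*$, put
$$A_t=A-b_A(t)^\top B(t)^{-1}\psi,\qquad\text{so that}\qquad b_{A_t}(t)=0.$$
As $A\to a$ in $L^2(\phi)$, we have $b_A(\theta_*)\to0$ and hence $A_{\theta_*}\to a$. Fix $A$ close enough to $a$. By continuity, $\theta_*$ then has an open neighborhood $N$ on which $B(t)^{-1}$ and the coefficients of $A_t$ are bounded, and on which $|\int A_tH_k\phi|\ge c$ for $k=1,2$.

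Suppose that the true value $\theta$ lies in $N$. Then $z_\theta(Y_i)=Z_i$, and Lemma \ref{lemma3} gives $E|\bar\psi(\theta)|^2\le K\tau^2$ and $\|\bar A_\theta(\theta)\|_2\ge c\tau$. Also, $\bar A_\theta(\theta)$ is a polynomial of bounded degree in a Gaussian vector. The probability that \ref{LOF} fails at $t=\theta$ is at most
$$P\big(|\bar\psi(\theta)|>\sqrt M\,\tau\big)+P\big(|\bar A_\theta(\theta)|<\tau/\sqrt M\big).$$
By Chebyshev's inequality and \eqref{CW}, this tends to zero as $M\to\infty$, uniformly in $n$, $\Sigma$, and $\theta\in N$.

Countably many such neighborhoods $N_1,N_2,\dots$ cover the nonexceptional points. For the $j$th, choose $M$ so that the failure probability is at most $2^{-j}\alpha$. Let $C_n$ consist of all $t\in\Theta$ that satisfy the $j$th inequality \ref{LOF} for every $j$ with $t\in N_j$. This set is honest.

Now let $\theta_0\in N_j$. Choose a ball $U\subset N_j$ about $\theta_0$ on which Lemma \ref{lemma4} applies to $A,\psi_1,\dots,\psi_d$, and let $\Delta$ be the sum of the corresponding variables. For $\theta,t\in U$, the bound on $B(t)^{-1}$ and the identity $b_{A_t}(t)=0$ give
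$$|\bar\psi(t)|\ge c|\theta-t|-K(|\theta-t|^2+\Delta),\qquad|\bar A_t(t)|\le K(|\theta-t|^2+\Delta).$$
Every $t\in C_n\cap U$ thus satisfies $|\theta-t|\le K_1(|\theta-t|^2+\Delta)$ for a constant $K_1$. Shrink $U$, keeping $K_1$ fixed, until $K_1\diam U\le1/2$. Then $\diam(C_n\cap U)\le4K_1\Delta$, and $E\Delta\le K\tau$.

(b) Suppose that $H_k=e^\top S_{\theta_0}$, where $k\in\{1,2\}$ and $e\ne0$. Let $\delta=\epsilon n^{-1/4}$ for a small $\epsilon>0$, and let $a=\delta^{1/k}$. Generate the data at $\theta_0$ from
$$Z_i=a\xi_iW_0+\sqrt{1-a^2}\,W_i,$$
where $W_0,\dots,W_n$ are independent standard normal variables. Here $\xi_i=1$ if $k=1$, and the $\xi_i$ are independent uniform signs if $k=2$. Given the $\xi_i$, the vector $Z$ is Gaussian with unit variances. Hence $P(\theta_0\in C_n)\ge1-\alpha$.

Choose $L$ so that $\mathcal W=\{w:|w|\le L,\ |H_k(w)|\ge1/L\}$ has normal probability at least $1-\gamma/2$. For each $n$, some $w\in\mathcal W$ satisfies
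\begin{equation}\label{cover}
P(\theta_0\in C_n\mid W_0=w)\ge1-\alpha-\gamma/2.
\end{equation}
Given only $W_0=w$, the $Z_i$ are independent with density $(1+x(z))\phi(z)$, where $1+x(z)=E\,\mathcal M_{a\xi_1}(z,w)$ and
$$\mathcal M_a(z,w)=\frac{\phi\big((w-az)/\sqrt{1-a^2}\big)}{\sqrt{1-a^2}\,\phi(w)}=\sum_{j\ge0}\frac{a^jH_j(w)H_j(z)}{j!}$$
is Mehler's kernel. For $|a|\le1/2$ and $|w|\le L$, the kernel is bounded and its first four derivatives in $a$ are at most $K(1+|z|)^8$ in absolute value. When $k=2$, averaging over the sign removes the odd powers of $a$. In both cases, Taylor's theorem gives
$$|x(z)-sH_k(z)|\le K\delta^2(1+|z|)^8,\qquad s=\delta H_k(w)/k!.$$
Since $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$, it follows that $\|\sqrt{1+x}-1-sH_k/2\|_{L^2(\phi)}\le K\delta^2$.

Put $\theta_n=\theta_0+se$. By Assumption \ref{assumption}(i), the function $\sqrt{f_{\theta_n}/f_{\theta_0}}$, expressed in the variable $z=z_{\theta_0}(y)$, is also within $K\delta^2$ of $1+sH_k/2$ in $L^2(\phi)$. So the conditional law of one observation is within Hellinger distance $K\delta^2$ of $F_{\theta_n}$. The conditional law of the whole sample is then within total variation distance $K\sqrt n\,\delta^2=K\epsilon^2$ of $P_{\theta_n,I_n}$. Choose $\epsilon$ so that this is at most $\gamma/2$. By \eqref{cover} and honesty at $\theta_n$,
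$$P_{\theta_n,I_n}(\theta_0\in C_n\text{ and }\theta_n\in C_n)\ge1-2\alpha-\gamma.$$
Finally, $w\in\mathcal W$ gives $cn^{-1/4}\le|\theta_n-\theta_0|\le Kn^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
By the symmetry $Z\mapsto-Z$, it suffices to show that
\begin{equation}\label{oneside}
P\Big(\sup_x|G-\Phi|\ge\eta,\ \sup_x(G-\Phi)\le\epsilon\Big)\le\alpha/2.
\end{equation}
Put $\gamma=\alpha/8$, $\beta=\eta/12$, and $s_i=n^{-1}\sum_j\rho_{ij}^2$. For a set of indices $J$, let $N_J(x)=n^{-1}\#\{i\in J:Z_i>x\}$. We first treat weakly and strongly correlated indices separately.

If $s_i<\delta$ for all $i\in J$, then Lemma \ref{lemma3} and $n^{-1}\sum_j|\rho_{ij}|\le\sqrt{s_i}$ give
\begin{equation}\label{weak}
\Var N_J(x)\le\sqrt\delta\qquad\text{for every }x.
\end{equation}
If instead $s_i\ge\delta$ for all $i\in J$, we claim that
\begin{equation}\label{strong}
P\big(N_J(x)>\beta\bar\Phi(x)\big)\le2\gamma\qquad\text{for }x=2(\gamma\beta\delta)^{-1/2}.
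\end{equation}
Indeed, the event $\Omega=\{|Z|^2\le n/\gamma\}$ has probability at least $1-\gamma$. For $i\in J$, the vector $\zeta=(Z_j-\rho_{ij}Z_i)_{j\le n}$ is independent of $Z_i$ and has $E|\zeta|^2\le n$. On $\Omega\cap\{Z_i>x\}$,
$$|\zeta|/\sqrt n\ge x\sqrt\delta-\gamma^{-1/2}\ge(\gamma\beta)^{-1/2}.$$
Hence $P(\Omega,\,Z_i>x)\le\gamma\beta\bar\Phi(x)$. Markov's inequality applied to $N_J(x)I(\Omega)$ proves \eqref{strong}.

Let $L=\lceil1/(\gamma\beta)\rceil$ and $\delta_1=\gamma^2\beta^6$, and define recursively
$$x_l=2(\gamma\beta\delta_l)^{-1/2},\qquad\delta_{l+1}=\min\{\delta_l/2,\ \gamma^2\beta^4\bar\Phi(x_l)^4\}.$$
Set $\epsilon=\eta\bar\Phi(x_L)/5$, which depends only on $\alpha$ and $\eta$. For some $l\le L$, the set $J_1=\{i:\delta_{l+1}\le s_i<\delta_l\}$ has at most $\gamma\beta n$ elements. Let $J_0=\{i:s_i<\delta_{l+1}\}$ and $J_2=\{i:s_i\ge\delta_l\}$. These sets are not random.

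Suppose first that $\#J_0\le(1-\eta/2)n$. At $x_l$, apply \eqref{weak} and Chebyshev's inequality to $J_0$, Markov's inequality to $J_1$, and \eqref{strong} to $J_2$. With probability at least $1-4\gamma$,
$$1-G(x_l)\le(1-\eta/2+3\beta)\bar\Phi(x_l)=(1-\eta/4)\bar\Phi(x_l).$$
On that event $G(x_l)-\Phi(x_l)>\epsilon$, which proves \eqref{oneside}.

Suppose next that $\#J_0>(1-\eta/2)n$. There are at most $1/\beta$ points at which $\Phi$ is a multiple of $\beta$. By \eqref{weak}, with probability at least $1-\sqrt{\delta_1}/\beta^3=1-\gamma$, we have $|N_{J_0}-EN_{J_0}|\le\beta$ at all of them. By monotonicity, the difference is then at most $2\beta$ everywhere. The other indices contribute less than $\eta/2$ to $|G-\Phi|$. So $\sup_x|G-\Phi|<\eta$ on that event, and \eqref{oneside} holds again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm6}]
(a) Start from the set of Theorem \ref{thm4}(a) with error probability $\alpha/2$. Let $G_t$ be the empirical distribution function of the scores $z_t(Y_i)$. For $j\ge2$, let $\epsilon_j$ be given by Theorem \ref{thm5} with $\eta=1/j$ and error probability $2^{-j}\alpha$. Delete $t$ if, for some $j$, the function $G_t$ lies in the corresponding event of that theorem. The true value is deleted with probability at most $\alpha/2$. The convex hull $C_n$ of what remains is therefore honest.

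Let $\theta_n\to\theta_0$, a nonexceptional point, and let $\tau\to0$. Take $U$ from Theorem \ref{thm4}(a), and choose $t_-<\theta_0<t_+$ with $[t_-,t_+]\subset U$. By Lemma \ref{lemma3} and monotonicity, $\sup_x|G_{\theta_n}-\Phi|\to0$ in probability. Let $y_-$ be the median of $F_{t_-}$. Then
$$G_{t_-}(0)=G_{\theta_n}(z_{\theta_n}(y_-))\xrightarrow[n\to\infty]{P}F_{\theta_0}(y_-)<1/2.$$
Fix $j$ with $1/j<1/2-F_{\theta_0}(y_-)$. For large $n$ and every $t\le t_-$, stochastic ordering gives $G_t\le G_{t_-}\le G_{\theta_n}$. With probability tending to 1, all such $t$ therefore satisfy $\Phi(0)-G_t(0)\ge1/j$ and $\sup_x(G_t-\Phi)\le\epsilon_j$, and they are deleted. The same argument applies to $t\ge t_+$. The remaining points lie in $U$, and Theorem \ref{thm4}(a) gives $|C_n|=O_P(\tau)$.

(b) In a normal family the location score is a multiple of $H_1$. Conversely, let $F$ and $f$ be the distribution function and density at an exceptional point, and let $u=\Phi^{-1}\circ F$. By Assumption \ref{assumption}, $f>0$ on $\mathbb R$ and $u$ is twice continuously differentiable. For some $k\in\{1,2\}$ and constants $a,b$, with $b=0$ in a location family,
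$$-\{(a+by)f(y)\}'=H_k(u(y))f(y)=-\{H_{k-1}(u(y))\,\phi(u(y))\}'.$$
So the two expressions in braces differ by a constant. The second tends to zero as $y\to\infty$, and the first cannot have a nonzero limit because $f$ is integrable. The constant is therefore zero. Since $f=\phi(u)u'$, we obtain
$$(a+by)\,u'(y)=H_{k-1}(u(y))\qquad\text{for all }y.$$
If $k=1$, the right side is 1, which forces $b=0$ and makes $u$ affine. If $k=2$, let $y_0$ be the median, where $u=0$ and $u'>0$. Then $a+by=b(y-y_0)$. Dividing by $y-y_0$ and letting $y\to y_0$ gives $b=1$. Hence $u(y)/(y-y_0)$ is constant on each side of $y_0$, with the common value $u'(y_0)$. In both cases $u$ is affine, so $F$ is normal.
\end{proof}

\section{Length table}\label{app:table}

\begin{table}[h]
\centering
\small
\begin{tabular}{|l||c|c|c|}
\hline
Correlation & Standard error $\sqrt v$ & Normal, $\sqrt r$ & Nonnormal, $\tau$\\
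\hline\hline
Independent & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/2}$\\ \hline
Exchangeable, $\rho\ge0$ & $\sqrt\rho+n^{-1/2}$ & $\sqrt\rho+n^{-1/4}$ & $\sqrt\rho+n^{-1/2}$\\ \hline
$N$ equal blocks of copies & $N^{-1/2}$ & $N^{-1/4}$ & $N^{-1/2}$\\ \hline
$(1+|i-j|)^{-\nu}$, $0<\nu<1/2$ & $n^{-\nu/2}$ & $n^{-\nu/2}$ & $n^{-\nu/2}$\\ \hline
$(1+|i-j|)^{-\nu}$, $1/2<\nu<1$ & $n^{-\nu/2}$ & $n^{-1/4}$ & $n^{-\nu/2}$\\ \hline
\end{tabular}
\caption{Orders of the length bounds for a location parameter, next to the true standard error of $\bar Z$. The normal column is from Theorem \ref{thm1}. The nonnormal column is from Theorem \ref{thm6} and applies when $\tau\to0$. Neither interval uses any knowledge of $\Sigma$.}
\end{table}

\end{document}
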